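# AnonCert: Deterministic Certification of Graph Neural Networks without Node Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

AGNNCert certifies a graph neural network (GNN) against edge, node and feature perturbations by hashing node indices into $T$ subgraphs and taking a vote. Its guarantee requires the attacker to leave the indices unchanged. Renumbering the nodes, with no other change, can overturn a nearly unanimous vote. We ask how much of the guarantee can be kept without indices.

We develop AnonCert, which hashes isomorphism types. It keeps the base classifier and, exactly or nearly, the subgraph distribution of node-centric AGNNCert. Its certificates are deterministic and hold under every renumbering.

On bounded-degree graphs with finitely many feature values, AnonCert runs in polynomial time, calls the GNN a constant number of times, and can certify polynomially more than AGNNCert. For $n$ nodes, $n^{\Omega(1)}\le T\le n$ and a constant vote gap, it certifies a perturbation size of order
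$$R(G)=\min_C\ \max\Big\{T^{|C|},\ \sqrt{n_C(G)\,T^{|C|}}\Big\},$$
where $n_C(G)$ counts the induced copies of the connected graph $C$. For arbitrary base classifiers, this order is optimal at every such $G$. If all feature values are frequent and $T=n^{1/3}$, it is $n^{2/3}$, whereas AGNNCert cannot exceed $n^{1/3}/2$. On unrestricted graphs, a second construction certifies $\Theta(T)$ perturbations with $O(T\log n)$ calls to the GNN, but takes exponential time.

## 1 Introduction

A certified defense proves that no small perturbation of a graph changes a prediction. The leading deterministic defenses for black-box GNNs divide the graph, classify the parts, and take a vote [1–4]. AGNNCert, by Li and Wang [1], covers simultaneous changes to edges, nodes and features. Its node-centric division assigns each node to one of $T$ subgraphs by hashing the node's index. A manipulated node then affects one vote, whatever its degree.

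This design has three limitations.

1. **It trusts the indices.** The person who submits a molecule or a program chooses the order of its atoms or statements. Even inserting one statement shifts later indices. Li and Wang note that changed indices obstruct an extension to graph matching [1]. We show that they also defeat classification.
2. **It certifies at most $T/2$ perturbations.** An attacker who knows the hash can touch a new subgraph with each manipulation. Increasing $T$ makes every subgraph less informative.
3. **It calls the GNN $T$ times.**

Randomized smoothing can avoid the first limitation [6], but its certificates have a probability of being wrong. We therefore ask: *does a deterministic voting certificate need node indices, and how large can it be without them?*

**Our work:** We give two constructions that share three steps.

- **Step I: Generate voters.** A public key maps the graph to a collection of graphs, called voters, distributed like the subgraphs of AGNNCert.
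- **Step II: Take the vote.** The base classifier labels each voter, and the most frequent label wins.
- **Step III: Certify.** A deterministic test bounds the number of voters that an attack can change.

**Component-centric voters (AnonCert-C):** A random induced subgraph of a bounded-degree graph breaks into small components. We show that the numbers of components of the different types are close in total variation to independent Poisson variables (Theorem 3). We sample these numbers with keyed, monotone step functions of their means. An attack moves each mean within a known interval (Theorem 4). Checking the endpoints can therefore prove that a voter is unchanged under *all* attacks of a given size (Theorem 5).

**Subgraph-centric voters (AnonCert-S):** For unrestricted graphs, the key selects whole isomorphism types. An injected node can create many selected types, so we retain only a collection in which no small set of nodes accounts for too many voters (Theorems 6 and 7).

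**Contributions:**

- We give deterministic black-box certificates against arbitrary perturbations combined with renumbering, using few calls to the GNN.
- On bounded-degree graphs with finitely many feature values, we determine the best certified size compatible with AGNNCert's expected vote, graph by graph (Theorems 5 and 8).
- We give a task on which AnonCert certifies $\Omega(n^{2/3})$ perturbations, while AGNNCert's expected vote lead is $O(n^{1/3})$ for every $T$ and every base classifier (Theorem 9).

| Defense | Survives renumbering | Deterministic | GNN calls | Certified size |
|---|---|---|---|---|
| Node-centric AGNNCert [1] | no | yes | $T$ | at most $T/2$ |
| Random ablation [8] of nodes, usual overlap bound | yes | no | Monte Carlo | $O(T)$ |
| AnonCert-C (bounded degree, finite features) | yes | yes | $O(1)$ | $\Omega(R(G))$, with $T\le R(G)\le\sqrt{nT}$ |
| AnonCert-S (all graphs, exponential time) | yes | yes | $O(T\log n)$ | $\Theta(T)$ |

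*Table 1: Defenses that retain a $1/T$ fraction of the nodes per voter. Here $n^{\Omega(1)}\le T\le n$, and the vote gap and number of labels are constant.*

## 2 Background and Problem Definition

### 2.1 Graphs and Base Classifiers

Graphs are finite, simple and undirected. Each node has a feature from a countable set, such as the rational vectors. Isomorphisms preserve features, and a *type* is an isomorphism class. We write $G[X]$ for the subgraph induced by $X$, and $G-U$ for the result of deleting the nodes in $U$.

A base classifier $f$ is any function from types to a finite label set $\mathcal Y$. Every permutation-invariant GNN qualifies.

### 2.2 Node-Centric Voting

Fix an integer $T\ge2$ and put $p=1/T$. AGNNCert hashes the node indices into classes $V_1,\dots,V_T$. In graph classification, its $i$-th vote depends only on the type of $G[V_i]$. We absorb its auxiliary aggregation node into $f$. Its certified size is at most half the lead of the winning label.

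For an ideal random hash, each $V_i$ is distributed as the set $X$ that contains every node independently with probability $p$. Define
$$\mu_G(H)=\Pr[G[X]\cong H],\qquad \pi_y(G)=\Pr[f(G[X])=y].$$
Label $y$ receives $T\pi_y(G)$ votes in expectation. We say that $y^*$ *wins at $G$ with gap $\gamma>0$* if $\pi_{y^*}(G)-\pi_y(G)\ge\gamma$ for all $y\ne y^*$.

**Theorem 1 (Renumbering Attack).** *Let $T\ge20$, and let $n\ge40T$ be divisible by $10$. There are an $n$-node graph and a binary classifier for which one label wins with gap $1-13T/n$. Yet for every hash function, some numbering of this graph makes AGNNCert output the other label.*

*Proof.* Take $0.7n$ isolated nodes with feature $+1$ and $0.3n$ with feature $-1$. Let $f$ test whether the feature sum is positive. The sum over $X$ has mean $0.4np$ and variance at most $np$. By Chebyshev's inequality, it is nonpositive with probability at most $6.25T/n$. This gives the gap.

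For any hash, the smallest $\lfloor T/2\rfloor+1$ classes hold at most $(1/2+1/T)n\le0.55n$ indices. Give at least half the indices in each of these classes to negative nodes. This needs at most $0.275n+T\le0.3n$ negative nodes and wins a strict majority of the votes. ∎

**Node classification:** Suppose the target $v$ is not deleted and keeps its feature. Extend each feature in $G-v$ by a bit recording adjacency to $v$. Apart from the one class containing $v$, AGNNCert's $i$-th vote depends only on $v$'s feature and the type of the marked graph $(G-v)[V_i]$. Changing an edge at $v$ changes one marked feature. Our results thus apply to node classification through the marked graph, with no restriction on the degree of $v$.

### 2.3 Problem Statement

**Threat model:** We write $d(G,G')\le m$ if
$$G-U\cong G'-U'\quad\text{for some }U,U'\text{ with }|U|,|U'|\le m. \tag{1}$$
The attacker knows $G$, $f$ and the key, and may submit any such $G'$. This includes any $m$ edge, node and feature manipulations followed by any renumbering. To see this, delete the manipulated nodes and one endpoint of each manipulated edge. Injected nodes may have arbitrary features and degrees.

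**Defense goal:** We want a keyed classifier $\bar f$ with two properties.

- **Soundness.** For every key, if size $m$ is certified at $G$, then $\bar f(G')=\bar f(G)$ whenever $d(G,G')\le m$.
- **Utility.** If $y^*$ wins at a clean graph $G$ with gap $\gamma$, then most keys give $\bar f(G)=y^*$ and a large certified size.

The key is drawn once, independently of the clean graph. As with AGNNCert's hash, an unlucky key can reduce accuracy or certified size, but cannot produce a false certificate.

## 3 Our Index-Free Defense: AnonCert

### 3.1 Overview

In both constructions, $c_y$ is the number of voters that $f$ labels $y$. The classifier $\bar f$ returns a label $y_a$ with the most votes, with ties broken in a fixed order. We write $y_b$ for the runner-up.

**Why the obvious repairs fail:** Hashing a canonical numbering gives invariance, but one edit may change the entire numbering. Hashing features puts equal features in the same subgraph, so $q$ feature values give at most $q$ nonempty subgraphs. Sampling afresh from $\mu_G$ leaves a probability of error.

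We instead use the key to sample from all the distributions $\mu_G$ at once, so that nearby graphs tend to receive the same samples. This is correlated sampling [13–15]. Its usual guarantee concerns two inputs chosen independently of the key. We need a checkable guarantee for every nearby input, including those chosen after seeing the key.

### 3.2 Component-Centric Voters

Fix a degree bound $\Delta\ge2$ and an alphabet of $q$ features. A graph is *admissible* if its degrees are at most $\Delta$ and its features lie in the alphabet. In this subsection, clean graphs are admissible and have at most $n$ nodes. Attacked graphs are unrestricted. Put
$$r=\lceil2\log_Tn\rceil,\qquad B=2q\Delta^2\min\{r^\Delta,2^r\},\qquad \beta=\log_TB,$$
and assume $4B^2\le T\le n$. In particular, $\beta<1/2$.

Let $\mathcal C$ be the set of connected admissible types with between $1$ and $r$ nodes. Write $|C|$ for the number of nodes of $C$, and $t_k$ for the number of $k$-node types in $\mathcal C$. For admissible $G$, let $n_C(G)$ count the sets $A$ with $G[A]\cong C$. The expected number of components of type $C$ in $G[X]$ is
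$$\lambda_C(G)=\sum_{A:\,G[A]\cong C}p^{|A|}(1-p)^{|\partial A|},$$
where $\partial A$ is the set of neighbors of $A$ outside $A$. We use three facts for $k\le r$.

- **(F1)** A node lies in at most $\Delta^{2k-2}$ connected $k$-node sets. Indeed, each such set is traced by a walk of length $2k-2$ around a spanning tree.
- **(F2)** $t_k\Delta^{2k}\le(B/2)^k$. Indeed, counting adjacency lists or matrices gives $t_k\le q^k\min\{k^{\Delta k},2^{k^2}\}$.
- **(F3)** $n_Cp^{|C|}/2\le\lambda_C\le n_Cp^{|C|}$, because $|\partial A|\le\Delta r\le T/2$.

Define
$$R_C(G)=\max\Big\{T^{|C|},\sqrt{n_C(G)\,T^{|C|}}\Big\},\qquad R(G)=\min_{C\in\mathcal C}R_C(G).$$
The minimum includes types absent from $G$. Clearly $R(G)\ge T$, and a one-node type shows that $R(G)\le\sqrt{nT}\le n$.

**Generating component-centric voters:** For a positive vector $E=(E_0,\dots,E_n)$ and $\lambda\ge0$, let
$$z_E(\lambda)=\text{the smallest }j\in\{0,\dots,n\}\text{ maximizing }\frac{\lambda^j}{j!\,E_j},$$
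with $0^0=1$. The key holds a vector $E(i,C)$ for each $i\in\{1,\dots,N\}$ and $C\in\mathcal C$. All entries are independent exponential variables of mean one. On any input $K$, proceed as follows.

1. Delete the nodes with features outside the alphabet. Then, while some node has degree above $\Delta$, delete it together with $\Delta+1$ of its neighbors. Call the result $\widehat K$.
2. For each $i$, let the voter $H_i(K)$ be the disjoint union, over $C\in\mathcal C$, of $z_{E(i,C)}(\lambda_C(\widehat K))$ copies of $C$.

The first step leaves admissible graphs unchanged, so their voters depend only on their type. On other graphs, our guarantees hold however that step makes its choices.

The sampler $z_E$ is the exponential race, and the collision calculation below is standard [15]. We also need its monotonicity.

**Theorem 2 (Monotone Sampling of Counts).** *For every positive $E$, the function $z_E$ is nondecreasing. For exponential entries, $z_E(\lambda)$ has the Poisson law with parameter $\lambda$ conditioned on being at most $n$. Moreover, for $0\le a\le b$,*
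$$\Pr[z_E(a)\ne z_E(b)]\le2\min\{b-a,\ \sqrt b-\sqrt a\}.$$

*Proof.* If $j=z_E(\lambda)$, then $j$ has a strictly higher score than every $i<j$. Increasing $\lambda$ preserves these inequalities, which proves monotonicity.

Let $P_\lambda(j)\propto\lambda^j/j!$ on $\{0,\dots,n\}$. The sampler minimizes $E_j/P_\lambda(j)$. These are independent exponential variables with rates $P_\lambda(j)$, so the minimizer has law $P_\lambda$.

Write $P=P_a$, $Q=P_b$ and $\theta=d_{\rm TV}(P,Q)$. When $P(j)Q(j)>0$, both samples equal $j$ with probability
$$\Big(\sum_i\max\Big\{\frac{P(i)}{P(j)},\frac{Q(i)}{Q(j)}\Big\}\Big)^{-1}\ge\frac{\min\{P(j),Q(j)\}}{1+\theta}.$$
Thus they agree with probability at least $(1-\theta)/(1+\theta)\ge1-2\theta$.

It remains to bound $\theta$. Let $Z\sim P_\lambda$ have mean $\nu$. The identity $\mathbb E[Zg(Z)]=\lambda\mathbb E[g(Z+1)\mathbb I(Z<n)]$ gives
$$\nu=\lambda\Pr[Z<n]\le\lambda,\qquad \operatorname{Var}Z=\nu+\lambda\operatorname{Cov}(Z,\mathbb I(Z<n))\le\lambda.$$
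The covariance is nonpositive because the indicator is nonincreasing in $Z$. Since $\frac{d}{d\lambda}P_\lambda(j)=P_\lambda(j)(j-\nu)/\lambda$,
$$\theta\le\int_a^b\frac{\mathbb E|Z-\nu|}{2\lambda}\,d\lambda\le\int_a^b\min\Big\{1,\frac1{2\sqrt\lambda}\Big\}\,d\lambda.$$
This is at most $\min\{b-a,\sqrt b-\sqrt a\}$. ∎

The next theorem lets us reuse the base classifier of AGNNCert without retraining.

**Theorem 3 (Distribution of a Voter).** *For every admissible $G$ with at most $n$ nodes, the law of the type of $H_i(G)$ is within total variation distance*
$$\eta=\frac{17B^2(1+\ln n)}{T}$$
*of $\mu_G$.*

*Proof.* See Appendix A.

**Bounding the number of altered voters:** Put $\tau_C(m)=2m(\Delta^2p)^{|C|}$.

**Theorem 4 (Bounded Change of the Means).** *If $G$ is admissible and $d(G,G')\le m$, then $|\lambda_C(\widehat{G'})-\lambda_C(G)|\le\tau_C(m)$ for all $C\in\mathcal C$.*

*Proof.* Let $k=|C|$, and first consider deleting one node $w$ from an admissible graph. The terms of $\lambda_C$ with $w\in A$ disappear. By (F1), they total at most $\Delta^{2k-2}p^k$. The terms with $w\in\partial A$ increase, in total by at most $\Delta\cdot\Delta^{2k-2}p^{k+1}$. Since $\Delta p\le1$, the net change has absolute value at most $\Delta^{2k-2}p^k$.

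Now identify $G-U$ and $G'-U'$ in (1) with one admissible graph $G_0$. Every invalid node removed from $G'$ lies in $U'$. Every removed star also meets $U'$, since $G_0$ has no node of degree above $\Delta$. These pieces are disjoint, so the removed set $S$ has at most $(\Delta+2)m$ nodes.

The graph $G_0-(S\setminus U')$ is obtained from $G$ by at most $(\Delta+3)m$ deletions, and from $\widehat{G'}$ by at most $m$. All intermediate graphs are admissible. Summing the changes and using $\Delta+4\le2\Delta^2$ proves the claim. ∎

Call voter $i$ *$m$-stable* at $G$ if, for every $C\in\mathcal C$,
$$z_{E(i,C)}\big(\max\{0,\lambda_C(G)-\tau_C(m)\}\big)=z_{E(i,C)}\big(\lambda_C(G)+\tau_C(m)\big). \tag{2}$$
Let $u(m)$ be the number of voters that are not $m$-stable.

**Deriving the robustness guarantee:** AnonCert-C certifies size $m$ when
$$c_{y_a}-c_{y_b}>2u(m). \tag{3}$$

**Theorem 5 (Certified Robustness with Component-Centric Voters).** *Let $G$ be admissible with at most $n$ nodes.*

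*(a) For every key, (3) implies $\bar f(G')=\bar f(G)$ whenever $d(G,G')\le m$.*

*(b) Prediction on any input, and the test (3), use $N$ calls to $f$ and a number of arithmetic operations polynomial in $N$, $n$ and the input size.*

*(c) Suppose $y^*$ wins at $G$ with gap $\gamma$, and*
$$T\ge136B^2(1+\ln n)/\gamma,\qquad N\ge128\gamma^{-2}\ln(|\mathcal Y|/\delta).$$
*With probability at least $1-\delta$ over the key, $\bar f(G)=y^*$ and (3) holds for*
$$m=\Big\lfloor\frac{\gamma}{48}\,R(G)^{1-\beta}\Big\rfloor.$$

*Proof.* (a) By Theorem 4, both $\lambda_C(G)$ and $\lambda_C(\widehat{G'})$ lie between the two arguments in (2). Monotonicity gives $H_i(G')\cong H_i(G)$ for every $m$-stable voter. Each remaining voter changes a difference of vote counts by at most two.

(b) We have $B^r\le T^{r/2}\le n\sqrt T\le n^{3/2}$. The descriptions counted in (F2) list $\mathcal C$ with at most $B^r$ entries. By (F1), each node of $\widehat K$ lies in at most $B^r$ connected sets of size at most $r$. The type of each set can be found by trying at most $r!\le B^r$ orderings. Each value of $z_E$ compares $n+1$ numbers.

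(c) Write $R=R(G)$ and $k=|C|$. By Theorem 2 and (F3), equation (2) fails for a given $i$ and $C$ with probability at most
$$\frac{4\tau_C(m)}{\sqrt{\max\{1,\lambda_C\}}}\le\frac{12m\Delta^{2k}}{R_C}.$$
Since $R_C\ge R$ and $R_C\ge T^k$, we have $R_C\ge R^{1-\beta}T^{k\beta}=R^{1-\beta}B^k$. By (F2),
$$\Pr[i\text{ is not }m\text{-stable}]\le\frac{12m}{R^{1-\beta}}\sum_{k\ge1}2^{-k}\le\frac\gamma4.$$

Fix $y\ne y^*$ and define
$$\zeta_i=\mathbb I(f(H_i)=y^*)-\mathbb I(f(H_i)=y)-2\,\mathbb I(i\text{ is not }m\text{-stable}).$$
These variables are independent and lie in $[-3,1]$. Our assumption gives $\eta\le\gamma/8$, so Theorem 3 yields
$$\mathbb E\zeta_i\ge\gamma-2\eta-\gamma/2\ge\gamma/4.$$
Hoeffding's inequality gives $\Pr[\sum_i\zeta_i\le0]\le e^{-N\gamma^2/128}$. A union bound over $y$ completes the proof. ∎

*Remark:* Fix $q$, $\Delta$ and $\gamma$.

- The conditions on $T$ hold once $T\ge c(\log n)^{2\Delta+1}$ for a suitable constant $c$. If $T=(\log n)^{\omega(1)}$, the size in (c) is $R(G)^{1-o(1)}$.
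- If $T\ge n^\alpha$ for a fixed $\alpha>0$, then $B=O(1)$ and $R^\beta\le B^{1/\alpha}$. The certified size is $\Omega(R(G))$.
- If every feature value occurs at least $n_0$ times, then $R(G)\ge\min\{T^2,\sqrt{n_0T}\}$.
- The number of voters depends on neither $n$ nor $T$. The certified size can exceed that number because an attack moves only the means, which all voters share.

### 3.3 Subgraph-Centric Voters

We now allow arbitrary degrees, arbitrary features and any $T\ge2$. Fix $0<\varepsilon\le1$.

**Generating subgraph-centric voters:** For each type $H$, the key supplies an independent Poisson process of rate $N$ on $(0,1]$. An ideal hash of a canonical form of $H$ can generate it on demand. Let $\Pi$ be the set of all resulting points $(H,t)$. For a graph $K$ and an integer $j\ge0$, define the finite set
$$\Pi(K,j)=\{(H,t)\in\Pi:\ t\le(1-p)^j\mu_K(H)\}.$$
The types in $\Pi(K,0)$ form a Poisson number, with mean $N$, of independent samples from $\mu_K$.

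The event $X\cap U=\emptyset$ shows that $\mu_K\ge(1-p)^{|U|}\mu_{K-U}$. Hence
$$\Pi(K-U,\,i+j)\subseteq\Pi(K,j)\qquad\text{whenever }|U|\le i. \tag{4}$$

Put $b_j=(pj+2\varepsilon)N$. Call $P\subseteq\Pi(K,0)$ *spread in $K$* if $|P|\le(1+\varepsilon)N$ and
$$|P\setminus\Pi(K-U,j)|\le b_j\qquad\text{for all }U\text{ and }j\text{ with }|U|\le j\le T.$$
The empty set is spread. Let $D(K)$ be a largest spread set, with ties broken by a fixed order on finite subsets of $\Pi$. Each point $(H,t)\in D(K)$ casts the vote $f(H)$. Thus $\bar f(K)$ depends only on the type of $K$, and uses at most $(1+\varepsilon)N$ calls on every input.

**Bounding the number of altered voters:** Call the key *regular at $G$* if
$$\big|\,|\Pi(G-U,j)|-(1-p)^jN\,\big|\le\varepsilon N\qquad\text{for all }U\text{ and }j\text{ with }|U|\le j\le2T.$$
This is a finite test on induced subgraphs of $G$. It does not enumerate the features or edges that an attacker might inject.

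**Theorem 6 (Bounded Number of Altered Voters).** *If the key is regular at $G$, then $D(G)=\Pi(G,0)$. If also $d(G,G')\le m\le T$, then $|D(G)\,\triangle\,D(G')|\le3b_m$.*

*Proof.* Identify $G-U$ and $G'-U'$ in (1) with $G_0$, and put $Q=\Pi(G_0,m)$. By (4), $Q$ lies in both $\Pi(G,0)$ and $\Pi(G',0)$.

We first show that $Q$ is spread in $G'$. Regularity gives $|Q|\le(1+\varepsilon)N$. Take a node set $Z$ of $G'$ with $|Z|\le j\le T$, and let $G_1=G_0-(Z\setminus U')$. This graph is obtained from $G_0$ by at most $j$ deletions, and from $G'-Z$ by at most $m$. By (4),
$$\Pi(G_1,m+j)\subseteq Q\cap\Pi(G'-Z,j).$$
It is also obtained from $G$ by at most $m+j\le2T$ deletions. Regularity therefore gives
$$|Q\setminus\Pi(G'-Z,j)|\le\big((1-p)^m-(1-p)^{m+j}+2\varepsilon\big)N\le b_j.$$
So $Q$ is spread in $G'$.

Taking $G'=G$ and $m=0$ shows that $D(G)=\Pi(G,0)$. In general, the definition of a spread set gives
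$$|D(G)\setminus Q|\le b_m,\qquad |D(G')\setminus Q|\le b_m.$$
Maximality gives $|D(G')|\ge|Q|$, and hence $|Q\setminus D(G')|\le b_m$. Adding the three bounds proves the claim. ∎

**Deriving the robustness guarantee:** AnonCert-S certifies size $m\le T$ if the key is regular at $G$ and $c_{y_a}-c_{y_b}>3b_m$.

**Theorem 7 (Certified Robustness with Subgraph-Centric Voters).** *This certificate is sound for every key. Moreover, some*
$$N=O\big(\varepsilon^{-2}(T\log(n+1)+\log(|\mathcal Y|/\delta))\big)$$
*has the following property. If $G$ has at most $n$ nodes and $y^*$ wins at $G$ with gap $\gamma>8\varepsilon$, then with probability at least $1-\delta$, the output is $y^*$ and every $m<(\gamma-8\varepsilon)T/3$ is certified.*

*Proof.* Adding or removing a point changes a difference of vote counts by at most one. Theorem 6 thus gives soundness.

A Poisson variable with mean at most $N$ deviates from its mean by more than $\varepsilon N$ with probability at most $2e^{-\varepsilon^2N/4}$. Regularity involves at most $(2T+1)(n+1)^{2T}$ such variables. For each label $y$, the number of points of $\Pi(G,0)$ voting for $y$ is another one, with mean $N\pi_y(G)$.

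For the stated $N$, a union bound shows that all these variables are within $\varepsilon N$ of their means with probability at least $1-\delta$. On this event the key is regular, and $y^*$ leads by at least $(\gamma-2\varepsilon)N$. This exceeds $3b_m$ for the stated $m$. ∎

*Remark:* If extra GNN calls are allowed on attacked inputs, we recover AGNNCert's factor $1/2$. Score each label by the size of a largest spread set of points voting for it. Subsets of spread sets are spread, so under regularity the score of $y$ at $G$ is $c_y$. Let $Q_y$ be the points of $Q$ voting for $y$. At $G'$, the score is at least $|Q_y|\ge c_y-b_m$ and at most $|Q_y|+b_m\le c_y+b_m$. On the event in Theorem 7, this rule certifies every $m<(\gamma-6\varepsilon)T/2$.

## 4 Optimality and Comparison with AGNNCert

### 4.1 A Matching Bound at Every Graph

The next theorem applies to any defense that follows AGNNCert's expected vote. It places no restriction on running time, randomness or the use of indices.

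**Theorem 8 (Optimality).** *Under the assumptions of Section 3.2, let $G$ be admissible with at most $n$ nodes, and put $R=R(G)$. There are a binary base classifier and an admissible graph $G'$ such that*
$$\pi_0(G)\ge0.9,\qquad\pi_1(G')\ge0.9,$$
*and $G'$ is obtained from $G$ by injecting at most $51R\log_TR$ nodes. A defense that returns the winning label on both graphs therefore cannot certify that size at $G$.*

*Proof.* Let $C$ attain $R$, and put $k=|C|$. Then $k\le\log_TR$. Let $W$ count the components of type $C$ in $G[X]$, and put
$$\sigma=Rp^k=\max\{1,\sqrt{n_Cp^k}\}.$$

The events that two copies of $C$ are components are independent unless their closed neighborhoods meet. By (F1), each copy has at most $2k\Delta^{2k}$ such partners, since at most $2k\Delta^2$ nodes lie within distance two of it. Two distinct copies are both components with probability at most $p^{2k}$, because components are disjoint. As $\Delta^2p\le1/4$,
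$$\operatorname{Var}W\le n_Cp^k\big(1+2k(\Delta^2p)^k\big)\le2\sigma^2.$$

Form $G'$ by adding $s=\lceil50R\rceil$ disjoint copies of $C$. This adds to $W$ an independent binomial variable with mean $a=sp^k\ge50\sigma$ and variance at most $a$. Let $f$ output $1$ exactly when its input has at least $\lambda_C(G)+a/2$ components of type $C$.

By Chebyshev's inequality, the probability of the wrong label on either graph is at most
$$\frac{4(2\sigma^2+a)}{a^2}\le\frac8{2500}+\frac4{50}<0.1.$$
The number of injected nodes is $ks\le51R\log_TR$. ∎

*Remark:* If $T\ge n^\alpha$, then $\log_TR\le1/\alpha$. For fixed $q,\Delta,\alpha$ and gap $0.8$, Theorems 5 and 8 thus match up to a constant factor at every $G$.

With unrestricted features, the order $T$ in Theorem 7 is also optimal. Let $f$ detect a feature absent from $G$. Injecting $3T$ nodes with that feature raises the detection probability from $0$ to at least $1-e^{-3}$.

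### 4.2 A Separation for Every Choice of $T$

AGNNCert cannot always close the gap by increasing $T$ or changing its base classifier.

**Theorem 9 (Polynomial Separation).** *Let $n$ be a large multiple of six. Let $G_1$ consist of $n/3$ triangles and $G_0$ of $n/6$ hexagons, with a single feature value. The correct label of $G_y$ is $y\in\{0,1\}$.*

*(a) For every $T$ and $f$, node-centric AGNNCert gives the correct label an expected lead of at most $O(n^{1/3})$ on at least one of the two graphs.*

*(b) For suitable $T$ and $f$, AnonCert-C labels both graphs correctly and certifies $\Omega(n^{2/3})$ at both, with probability at least $0.99$ and $O(1)$ calls.*

*Proof.* (a) A hexagon and a pair of triangles both have six nodes and six edges. Their random induced subgraphs can therefore be coupled to be isomorphic unless at least three nodes are retained. That event has probability at most $20p^3$. Summing over the $n/6$ blocks gives $d_{\rm TV}(\mu_{G_0},\mu_{G_1})\le4n/T^3$. The two expected leads sum to
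$$2T\big(\pi_1(G_1)-\pi_1(G_0)\big)\le2\min\{T,\,4n/T^2\}=O(n^{1/3}).$$

(b) Take $q=1$, $\Delta=2$ and $T=\lfloor(n/9)^{1/3}\rfloor$. Let $f$ detect a triangle. Then $\pi_1(G_0)=0$ and $\pi_1(G_1)\ge1-e^{-3}$, so both gaps are at least $0.9$.

In both graphs, the one-node type has $R_C=\sqrt{nT}$, the edge has $R_C\ge\sqrt{nT^2}$, and every larger type has $R_C\ge T^3$. Hence $R=\Theta(n^{2/3})$, and Theorem 5 applies. ∎

## 5 Discussions and Limitations

**The results are asymptotic:** We report no experiments. The constants in Theorem 5 are not optimized, and its condition on $T$ fails at the sizes of the graph classification benchmarks in [1].

**Polynomial time on all graphs remains open:** AnonCert-S makes few calls to the GNN, but selects and checks its voters by exhaustive search. AnonCert-C is efficient, but its analysis needs bounds on degrees and feature values.

**A few exceptional nodes are tolerable:** If the first step of AnonCert-C removes $s$ nodes from a clean graph $G$, then $d(G,G')\le m$ implies $d(\widehat G,G')\le m+s$. A certificate of size $M$ at $\widehat G$ therefore gives one of size $M-s$ at $G$.

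**Optimality is relative to the vote:** Theorem 8 takes the worst base classifier for the distribution $\mu_G$. A particular classifier or a different subgraph distribution may allow more.

## 6 Related Work

**Voting-based certified defenses:** GNNCert [2] introduced hash-based graph division. AGNNCert [1] added the node-centric division and the perturbation model that we extend. Related methods treat explanations [3] and poisoning [4, 5]. The authors of [3] point out that their vote depends on node order, and report empirically stable performance across permutations. Theorem 1 concerns a permutation chosen by the attacker.

**Invariance and smoothing:** Schuchardt, Scholten and Günnemann [6] argue that robustness should be measured up to isomorphism. They obtain probabilistic black-box certificates and architecture-specific deterministic ones. Jin, Yu and Zhang [21] certify graph convolutional networks under another invariant distance. That invariance can enlarge a smoothing certificate was shown for point clouds in [7]. Ablation certificates [8] and their graph versions [10, 11] rely on Monte Carlo estimates.

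Levine and Feizi [9] derandomize $\ell_1$ smoothing through correlated noise. Ahmadi et al. [12] derandomize certification by fixing samples in advance, with high probability over those samples. We know of no earlier deterministic black-box certificate that combines few classifier calls with robustness to node injection and renumbering.

**Tools:** Both samplers are forms of correlated sampling [13–15]. Appendix A adapts the local-dependence method of Arratia, Goldstein and Gordon [16] and Barbour's multivariate Poisson smoothing estimates [17]. Klusowski and Wu [18] compare sampled graphs by matching small subgraph counts, which is the idea in Theorem 9(a). Projection onto bounded-degree graphs comes from node differential privacy [19, 20].

## 7 Conclusion

Deterministic voting certificates do not need node indices. On all graphs, the order of AGNNCert's guarantee survives renumbering with a logarithmic factor more GNN calls. On bounded-degree graphs with finitely many feature values and $T\ge n^{\Omega(1)}$, polynomial time and a constant number of calls achieve the optimal order $R(G)$, which can be polynomially larger than $T$.

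## Appendix A: Proof of Theorem 3

Let $A$ and $A'$ range over the connected node sets of $G$ with at most $r$ nodes. Let $I_A$ indicate that $A$ is a component of $G[X]$, and put $w_A=\mathbb EI_A\le p^{|A|}$. Let $e_C$ be the unit vector of type $C$, and write $e_A$ for the vector of the type of $G[A]$. The vector of small-component counts is
$$W=\sum_AI_Ae_A,\qquad \mathbb EW_C=\lambda_C.$$
Let $Y$ have independent Poisson coordinates with the same means.

**Truncation.** A component with more than $r$ nodes contains a connected set of $r+1$ nodes. By (F1) and $\Delta^2\le\sqrt T$, such a component exists with probability at most
$$n\Delta^{2r}p^{r+1}\le pnT^{-r/2}\le p.$$
Outside this event, $W$ determines the type of $G[X]$.

By Theorem 2, a voter's count vector has the law of $Y$ conditioned on all coordinates being at most $n$. Since $\sum_C\lambda_C\le\mathbb E|X|\le np$, Markov's inequality shows that this conditioning changes the law by at most $p$. It therefore suffices to prove
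$$d_{\rm TV}(W,Y)\le16B^2p\,(1+\ln n). \tag{5}$$
We discard types with $\lambda_C=0$, since both vectors vanish there.

**Interpolation.** Write $A\sim A'$ if the closed neighborhoods of $A$ and $A'$ meet, including the case $A=A'$. The variable $I_A$ is independent of the family $(I_{A'})_{A'\not\sim A}$. Distinct components are disjoint, so
$$\mathbb E[I_AI_{A'}]\le p^{|A|+|A'|}\qquad(A\ne A').$$

Fix a function $h$ from count vectors to $[0,1]$. For $s\in[0,1]$, take Bernoulli variables $\xi_A$ of mean $s$ and a vector $Y_s$ of Poisson variables with means $(1-s)\lambda_C$. All are independent of each other and of $X$. Define
$$g_s(x)=\mathbb Eh(x+Y_s),\qquad W_s=\sum_A\xi_AI_Ae_A,\qquad \phi(s)=\mathbb Eg_s(W_s).$$
Then $\phi(0)=\mathbb Eh(Y)$ and $\phi(1)=\mathbb Eh(W)$.

Write $\nabla_Cg(x)=g(x+e_C)-g(x)$, and define $\nabla_A$ using $e_A$. Differentiating the Bernoulli and Poisson laws gives
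$$\phi'(s)=\sum_A\Big(\mathbb E\big[I_A\nabla_Ag_s(W_s-\xi_AI_Ae_A)\big]-w_A\,\mathbb E\nabla_Ag_s(W_s)\Big).$$
Replace both arguments of $\nabla_Ag_s$ by $\sum_{A'\not\sim A}\xi_{A'}I_{A'}e_{A'}$. This vector is independent of $I_A$, so the two terms then cancel. Restoring the omitted summands one at a time shows that
$$|\phi'(s)|\le2\sum_{A\sim A'}p^{|A|+|A'|}\,\|\nabla_A\nabla_{A'}g_s\|_\infty, \tag{6}$$
where the sum is over ordered pairs.

**Second differences.** For a Poisson variable $Z$ of mean $a>0$ and bounded $\psi$, shifting the summation index gives
$$\mathbb E\nabla\psi(Z)=\mathbb E\Big[\psi(Z)\Big(\frac Za-1\Big)\Big],$$
$$\mathbb E\nabla^2\psi(Z)=\mathbb E\Big[\psi(Z)\Big(\frac{Z(Z-1)}{a^2}-\frac{2Z}a+1\Big)\Big].$$
The factors multiplying $\psi(Z)$ have second moments $1/a$ and $2/a^2$, respectively.

Put $\Lambda=\sqrt{\lambda_C\lambda_{C'}}\le n$. If $C\ne C'$, apply the first identity in both coordinates. If $C=C'$, apply the second. Cauchy–Schwarz and $0\le h\le1$ give
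$$\|\nabla_C\nabla_{C'}g_s\|_\infty\le\min\Big\{2,\frac2{(1-s)\Lambda}\Big\}.$$
Consequently,
$$\int_0^1\|\nabla_C\nabla_{C'}g_s\|_\infty\,ds\le\frac{2(1+\ln n)}{\sqrt{\lambda_C\lambda_{C'}}}. \tag{7}$$

**Dependent pairs.** Let $C$ and $C'$ have $k$ and $k'$ nodes. Let $S_{C,C'}$ be the sum of $p^{k+k'}$ over pairs $A\sim A'$ of these types.

At most $k(1+\Delta^2)\le2k\Delta^2$ nodes lie within distance two of a given $A$, and $A'$ must contain one of them. By (F1), there are at most $2k\Delta^{2k'}$ choices of $A'$. With (F3), this gives
$$S_{C,C'}\le4k\lambda_C(\Delta^2p)^{k'}.$$
The same bound holds with $C$ and $C'$ exchanged. Their geometric mean is
$$S_{C,C'}\le4\sqrt{\lambda_C\lambda_{C'}}\,\sqrt{kk'}\,(\Delta^2p)^{(k+k')/2}. \tag{8}$$

The factors $\sqrt{\lambda_C\lambda_{C'}}$ in (7) and (8) cancel. Integrating (6) yields
$$|\mathbb Eh(W)-\mathbb Eh(Y)|\le16(1+\ln n)\Big(\sum_{k=1}^rt_k\sqrt k\,(\Delta^2p)^{k/2}\Big)^2.$$
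By (F2), $\sqrt k\,2^{-k}\le1/2$ and $B\sqrt p\le1/2$, the inner sum is at most
$$\frac12\sum_{k\ge1}(B\sqrt p)^k\le B\sqrt p.$$
Taking the supremum over $h$ proves (5). Adding the two truncation errors gives $16B^2p(1+\ln n)+2p\le\eta$. ∎
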